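# Boosting the Confidence of Adversarial Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a bandit problem with small expected regret against an oblivious adversary also admits the same regret with high probability. This is known for the classical problems. We show that it is false in general, and we determine exactly how much is lost. Expected regret $\tilde O(\sqrt T)$ always yields regret $\tilde O(T^{5/8})$ with high probability, by a black-box procedure that corrals independent copies of the given algorithm. Conversely, there is a problem with expected regret $\tilde O(\sqrt T)$ on which every algorithm suffers regret $\Omega(T^{5/8})$ with probability $0.99$. For an expected rate $T^\alpha$ with $\alpha\in[1/2,1)$, the exact exponent is $(1+\alpha-\alpha^2)/(3-2\alpha)$.

## 1 Introduction

We consider the problem of *boosting the confidence* of an adversarial bandit algorithm. We are given an algorithm whose expected regret is small on every sequence of outcomes fixed in advance. We want an algorithm whose regret is small with probability $1-\delta$.

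The distinction matters to anyone who runs an algorithm only once. In an adversarial environment regret can be very negative, so a small expectation is compatible with large regret on almost every run. Expected bounds usually come first, and the high-probability version is then studied separately for each problem. For multi-armed and linear bandits, it turned out to hold at the same rate. This leaves a general question:

*Does expected regret $\tilde O(\sqrt T)$ imply that regret $\tilde O(\sqrt T)$ is achievable with high probability? If not, what is the best rate that it implies?*

We answer both parts for arbitrary games in which the learner observes its own loss.

**Related work.** Our starting point is the work of Arora, Marinov and Mohri (2021) on corralling stochastic bandit algorithms. Their base learners have only expected regret guarantees. They run independent copies of each, apply Markov's inequality to every copy, and pass the median copy to a master algorithm. This brings the classical median trick to regret minimization, and it relies on pseudo-regret being nonnegative in a stochastic environment. We carry the idea to adversarial environments, where that property fails.

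High-probability adversarial bounds were obtained for multi-armed bandits by Auer et al. (2002) and Neu (2015), and for linear bandits by Bartlett et al. (2008). Abernethy and Rakhlin (2009) proposed a general template. Lee et al. (2020) gave the first general efficient algorithm for linear bandits, and Zimmert and Lattimore (2022) improved it. These methods work inside particular algorithms. Foster et al. (2022) give high-probability bounds for general decision problems, but these depend on the logarithm of the number of actions. For multi-armed bandits, Gerchinovitz and Lattimore (2016) show that confidence costs a factor $\sqrt{\log(1/\delta)}$.

With full information there is no gap, since the learner can redraw its randomness in every round (see Cesa-Bianchi and Lugosi, 2006, Lemma 4.1). Independent copies have also been combined by exponential weights for online PCA (arXiv:2612.21107). Under bandit feedback, the masters of Agarwal et al. (2017) and Jin et al. (2023) allocate rounds according to past losses. A base learner then no longer faces a fixed sequence, so an oblivious guarantee alone does not apply to it.

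The best generic bound we know from an oblivious guarantee is folklore. Restarting every $\sqrt T$ rounds and applying Hoeffding's inequality turns $\sqrt T$ into $T^{3/4}$. We know of no earlier lower bound that separates the two exponents.

**Contributions.** For $\alpha\in[1/2,1)$, let
$$\phi(\alpha)=\frac{1+\alpha-\alpha^2}{3-2\alpha}=\alpha+\frac{(1-\alpha)^2}{3-2\alpha}.$$
Thus $\phi(1/2)=5/8$ and $\phi(2/3)=11/15$.

In Section 3, we construct a game with expected regret $\tilde O(T^\alpha)$ at every horizon, in which every algorithm has regret $\Omega(T^{\phi(\alpha)})$ with probability close to one. The bound is information-theoretic and is not limited to reductions. In Section 4, we give a corralling algorithm that attains $\tilde O(T^{\phi(\alpha)})$ in every game with that expected rate. It adds no dependence on the number of actions and needs no stability assumption. In Section 5, we show that the exact exponent becomes $1/(2-\alpha)$ when the learner may play actions outside the comparator class.

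## 2 Preliminaries

A *game* has an action set $\mathcal A$ and an outcome set $\mathcal Z$. The adversary fixes $z_1,\dots,z_T\in\mathcal Z$ before play. In round $t$, the learner chooses $a_t\in\mathcal A$ and observes its loss $y_t\in[0,1]$, possibly with side information. Given the past and $a_t$, the law of the observation depends only on $(a_t,z_t)$. We write $\ell(a,z)$ for the mean loss. All spaces are standard Borel and all strategies are measurable.

The regret against a comparator class $\Pi\subseteq\mathcal A$ is
$$R(T)=\sum_{t=1}^T y_t-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell(\pi,z_t).$$
Outside Section 5 we take the usual choice $\Pi=\mathcal A$.

A family of *base algorithms* $(\mathcal B_k)_{k\ge1}$ has regret bound $\bar R\ge0$ if, on every fixed sequence of length $k$, algorithm $\mathcal B_k$ satisfies
$$\mathbb E[R(k)]\le\bar R(k).\tag{1}$$

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\tilde O$ hides logarithmic factors in $T$ and $1/\delta$. We use three standard facts.

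- **(F1) Azuma–Hoeffding.** Suppose each of $n$ martingale differences lies, given the past, in an interval of length $c$. Their sum $D$ satisfies $\mathbb E e^{xD}\le e^{x^2nc^2/8}$. Some partial sum exceeds $c\sqrt{nL}$ with probability at most $e^{-2L}$.
- **(F2) Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Suppose the payoffs of $K$ experts lie in $[0,c]$ and are all observed. On every sequence of length $n$, the mixture earns at least as much as the best expert, less $c\sqrt{(n/2)\ln K}$.
- **(F3) Exp3.P** (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 3.2). With two arms, losses in $[0,1]$, horizon $n$ and confidence parameter $\delta'$, its regret is at most $5.15\sqrt{2n\ln(2/\delta')}$ with probability at least $1-\delta'$.

## 3 Lower bounds for games with small expected regret

We first show that a game can force every algorithm with small expected regret to gamble.

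In our construction, the adversary holds a secret list of numbers, called a *script*, and shows one entry per round. An action that names the whole script earns a small amount $\varepsilon$ per round. The adversary can keep the script hidden only by moving forward through it. Even then, the learner wins a lottery with probability about $1/T$ per round, and winning discloses the script. A winner can predict the coming entries and earn much more than any fixed action. Like the base learners in the lower bound of Arora et al. (2021), the learner may therefore do badly for a long time before it improves.

The exponent comes from the adversary's freedom to skip entries. Take $\alpha=1/2$ and suppose it uses only $M$ of the $T$ entries. A winner must then bet on about $q=T/M$ entries at once. We let such a bet pay $q^{-1/2}$, which keeps these bets learnable at rate $\sqrt T$ as comparators. The expected winnings are about $(M/T)\cdot M\cdot(M/T)^{1/2}$. They must cover $\varepsilon M-\sqrt M$ for every $M$, and this permits $\varepsilon\approx T^{-3/8}$.

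**Theorem 3.1.** *For every $\alpha\in[1/2,1)$ and $\rho\in(0,1)$, there is a game with the following two properties.*

1. *For every $n$, some algorithm has $\mathbb E[R(n)]\le4n^\alpha\sqrt{\ln(2n)}$ on all sequences.*
2. *For every $T$ and every algorithm, there is a fixed sequence on which*
$$\mathbb P\Big[R(T)\ge\frac{\rho}{100}\,T^{\phi(\alpha)}\Big]\ge1-\rho.$$

The game does not depend on the horizon. The proof is in Appendix A.

## 4 Corralling interleaved copies

Markov's inequality needs a lower bound on the regret of a copy. We create one by slowing the copies down. Time is cut into blocks, and each copy receives one random round per block. A copy then proposes one action per block, and that action cannot beat the best action for the block. Its regret against this *blockwise benchmark* is therefore nonnegative and nondecreasing, as in a stochastic environment.

If the benchmark is not much better than the best fixed action, the regret of a copy cannot be very negative, and boosting is effective. If the benchmark is much better, then restarting a short base algorithm in each block already gives negative regret. A master chooses between these two options.

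Every copy must be played in order to learn, so we pay for the average copy as well as the best one. The following replacement for the median lemma of Arora et al. (2021) controls both together. Its error is of order $1/m$, whereas the average alone can fluctuate by order $1/\sqrt m$.

**Lemma 4.1.** *Let $Z_1,\dots,Z_m\in[0,B]$ be independent, with $\mathbb E Z_j\le\mu$ for all $j$. For every $L>0$, with probability at least $1-2e^{-L}$,*
$$\frac1m\sum_{j=1}^m Z_j+\min_j Z_j\le2\mu+\frac{3BL}{m}.$$

### 4.1 Algorithm and regret guarantee

Let $L=\ln(T/\delta)$. The parameters are an even integer $m$ with $36L\le m\le T/8$ and a level $\Gamma\ge0$. Set
$$n=\Big\lfloor\frac T{8m}\Big\rfloor,\qquad u=\sqrt{nL},\qquad\eta=\sqrt{L/n},\qquad\theta=8\Gamma+8\bar R(n)+20u.$$

**Algorithm 1: Corralling interleaved copies**

Start $m$ independent copies of $\mathcal B_n$, and a two-armed Exp3.P with horizon $n$ and $\delta'=2e^{-L}$. Set $S_1=[m]$ and $C_j(0)=0$. For each block $b=1,\dots,n$ of $8m$ consecutive rounds:

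1. Obtain the next action $a^j_b$ of each active copy $j\in S_b$. Draw a *leader* $J_b\in S_b$ with probabilities $p_{b,j}\propto e^{-\eta C_j(b-1)}$.
2. Draw distinct rounds $t(b,1),\dots,t(b,m)$ uniformly from the block. Call the other $7m$ rounds *free*.
3. In round $t(b,j)$, if $j\in S_b$, play $a^j_b$ and return the observation to copy $j$. Set $C_j(b)=C_j(b-1)+y^j_b$, where $y^j_b$ is the observed loss. If $j\notin S_b$, play the leader's action.
4. Exp3.P chooses, at the start of the block, one option for all the free rounds: repeat the leader's action, or run a fresh copy of $\mathcal B_{7m}$. Its feedback is the average loss on those rounds.
5. Let $\mathrm{med}_b$ be the $(m/2)$-th smallest value of $C_j(b)$ over $j\in S_b$. Set $S_{b+1}=\{j\in S_b:C_j(b)\le\mathrm{med}_b+\theta\}$.

Play arbitrarily in any remaining rounds.

The rounds given to an active copy do not depend on its performance, which is why (1) suffices. Sampling random rounds within blocks goes back to Awerbuch and Kleinberg (2004). Peng and Zhang (2023) use a short-horizon learner to reduce the effective range of losses in a different setting.

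**Theorem 4.2.** *Assume (1), and run Algorithm 1 with $\Gamma=2n\big(\frac{\bar R(7m)}{7m}+\frac Lm\big)$. On every fixed sequence, with probability at least $1-\delta$,*
$$R(T)\le16m\,\bar R(n)+\frac{72\,TL}{m^2}\big(\bar R(7m)+L\big)+54\sqrt{mTL}.$$
*In particular, suppose $T\ge3$ and $\bar R(k)\le ck^\alpha$ for all $k\le T$, where $c\ge1$ and $\alpha\in[1/2,1)$. Then regret $O\big(c\,T^{\phi(\alpha)}\ln(T/\delta)\big)$ is achievable with probability at least $1-\delta$.*

To read the bound, take $\bar R(k)=\sqrt k$ and ignore logarithms. Running $m$ copies costs $\sqrt{mT}$. The fresh copies come within $T/\sqrt m$ of the blockwise benchmark, and Lemma 4.1 divides this quantity by $m$. The sum $\sqrt{mT}+T/m^{3/2}$ is of order $T^{5/8}$ at $m=T^{1/4}$. The proof is in Appendix B.

### 4.2 Discussion of tightness

The constant $c$ may contain logarithms of $T$. Theorems 3.1 and 4.2 therefore match up to logarithmic factors for every $\alpha\in[1/2,1)$.

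The game of Theorem 3.1 has infinitely many actions and gives side information. At a given horizon, neither is needed. Appendix A.4 gives, for each $T$, a finite game in which the learner sees only its own loss. It has expected regret $\tilde O(n^\alpha)$ for all $n\le T$ and forces regret $\Omega(T^{\phi(\alpha)})$ with probability $9/10$. Its number of actions is exponential in a power of $T$.

## 5 Restricted comparator classes

The learner is sometimes allowed actions outside $\Pi$, as in improper learning. A fresh copy then need not compete with the actions of the other copies. This changes the exponent.

**Theorem 5.1.** *Allow any $\Pi\subseteq\mathcal A$, and let $\alpha\in[1/2,1)$.*

1. *If $T\ge3$ and (1) holds with $\bar R(k)\le ck^\alpha$ for $k\le T$, where $c\ge1$, then regret $O\big(c\,T^{1/(2-\alpha)}\ln(T/\delta)\big)$ is achievable with probability at least $1-\delta$.*
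2. *For some game and comparator class, Theorem 3.1 holds with $1/(2-\alpha)$ in place of $\phi(\alpha)$.*

An expected rate of $\sqrt T$ thus guarantees $T^{5/8}$ when every action is a comparator, and only $T^{2/3}$ in general. The proof is in Appendix C.

## 6 Conclusion

Against an oblivious adversary, expected and high-probability regret can differ polynomially, and corralling interleaved copies attains the best possible exponent. Our hard games are designed for the purpose, and they convey a great deal of information in a single observation. We do not know whether the separation persists when the only feedback is a Bernoulli loss. We also leave open the exact exponent when the learner does not observe its own loss.

## Appendix A: Proofs from Section 3

### A.1 The game

We use a parameter $\kappa\in[0,1/2]$. Theorem 3.1 takes $\kappa=1-\alpha$, and Appendix C takes $\kappa=0$. Define
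$$\lambda=\frac{(1-\alpha)(1+\kappa)}{2-\alpha+\kappa},\qquad\varepsilon_N=\frac\rho{100}N^{-\lambda}.$$
When $\kappa=1-\alpha$, we have $1-\lambda=\phi(\alpha)$.

A *script* is a vector $s\in[0,1)^N$ of any length $N\ge1$, and its entries are *keys*. An outcome is a pair $(s,k)$ with $k\in[N]$. Its *current key* is $s_k$.

An action consists of a bet, a finite list $P\subset[0,1)$ and a ticket $\xi\in[0,1)$. There are two kinds of bets.

- A *script bet* names a script $\sigma$. It pays $\varepsilon_N$ if $\sigma=s$, and zero otherwise.
- A *set bet* is a pair $(q,Q)$ with an integer $q\ge1$, $Q\subset[0,1)$ and $|Q|\le q$. It pays $q^{-\kappa}$ if $s_k\in Q$, and zero otherwise.

The loss is one minus the payoff. The side information always contains the prefix $(s_1,\dots,s_k)$. In addition, the whole script is *disclosed* if
$$s_k\in P\qquad\text{or}\qquad(s_k-\xi)\bmod1<\rho/N.$$

As with online learning of thresholds (Littlestone, 1988), the difficulty lies in the order of the outcomes.

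### A.2 The high-probability lower bound

Draw $s$ uniformly from $[0,1)^T$ and set $z_t=(s,t)$. Consider a fictitious run in which the learner always receives loss $1$ and the prefix, with no disclosure.

In that run, the action of round $t$ depends only on the learner's randomness and on $s_1,\dots,s_{t-1}$. It is therefore independent of $s_t$. Almost surely $s_t$ is not in its list and its bet pays zero. Its ticket wins with probability $\rho/T$.

With probability at least $1-\rho$, no ticket wins. The real run then coincides with the fictitious one, and the learner earns nothing. The script bet on $s$ earns $T\varepsilon_T$. Hence $R(T)\ge\frac\rho{100}T^{1-\lambda}$ with probability at least $1-\rho$. By averaging, the same holds for some fixed $s$. This proves part 2 of Theorem 3.1.

### A.3 An algorithm with small expected regret

Fix the horizon $n$ and an arbitrary sequence of outcomes, which may involve many scripts. In each round, the learner draws a fresh uniform ticket and lists every key it has seen in a prefix or a disclosed script. Two consequences follow.

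- The side information does not depend on the bets.
- Once a script has been disclosed, it is disclosed again in every round in which it occurs.

After each round, the learner can therefore compute the payoff of every set bet and of every bet on a previously disclosed script. It chooses its bet by exponential weights over experts that use only the side information. As in Ben-David et al. (2009), we index the experts by time steps.

**Experts for script bets.** There is one expert for each $(\tau,\tau',M)\in[n]^3$. Through round $\tau$ it places the empty bet $(1,\emptyset)$, and it continues to do so if nothing is disclosed in round $\tau$.

Otherwise, let $\sigma$ be the script disclosed in round $\tau$. Let $N$ be its length and put $q=\lceil4N/M\rceil$. In rounds $\tau<t\le\tau'$, the expert bets
$$\big(q,\{\sigma_{k+1},\dots,\sigma_{\min(k+q,N)}\}\big),$$
where $k$ is the index of the latest outcome at which $\sigma$ was disclosed. In rounds $t>\max(\tau,\tau')$, it places the script bet $\sigma$.

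**Lemma A.1.** *The expected payoff of the best of these experts in hindsight is at least the payoff of any fixed script bet, less $2n^\alpha$.*

*Proof.* Fix a script $s$ of length $N$. Suppose it occurs in rounds $t_1<\dots<t_H$, with indices $k_1,\dots,k_H$. The bet on $s$ earns $\varepsilon_NH$, and we may assume $H\ge1$. Let $M$ be the largest integer with $k_1<\dots<k_M$. Then $M\le\min(N,n)$.

If $M<H$, then $k_{M+1}\le k_M$. The current key of round $t_{M+1}$ appeared in the prefix of round $t_M$, so $s$ is disclosed in round $t_{M+1}$. In this case put $\tau'=t_{M+1}$. If $M=H$, put $\tau'=n$.

Let $\tau$ be the first round in which $s$ is disclosed, and consider expert $(\tau,\tau',M)$. Its script bets earn at least $\varepsilon_N(H-M-1)$. If $s$ is never disclosed, then $M=H$ and any expert satisfies this bound. When $M<4$, the shortfall is at most $4\varepsilon_N\le1$, and we are done.

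Assume $M\ge4$. Put $h=\lceil M/2\rceil$ and let $E$ be the event that $s$ is disclosed by round $t_h$. The tickets are independent, so
$$\mathbb P[E]\ge1-e^{-\rho M/(2N)}\ge\frac{\rho M}{4N}.$$

On $E$, for each $h<i\le M$, the expert's set bet wins in round $t_i$ unless $k_i-k_{i-1}>q$. At most $N/q\le M/4$ gaps are that large. The number of wins is therefore at least $M-h-M/4\ge M/8$. Since $q\le5N/M$ and $\kappa\le1/2$, each win pays at least $(M/N)^\kappa/3$. The expected payoff from set bets is thus at least
$$\frac\rho{96}\,M\,(M/N)^{1+\kappa}.$$

The geometric mean of $M^{\alpha-1}$ and $(M/N)^{1+\kappa}$, with weights $\frac{1+\kappa}{2-\alpha+\kappa}$ and $\frac{1-\alpha}{2-\alpha+\kappa}$, equals $N^{-\lambda}$. Hence $N^{-\lambda}$ is at most the larger of the two, and
$$\varepsilon_NM\le M^\alpha+\frac\rho{100}\,M\,(M/N)^{1+\kappa}.$$
The expected shortfall is at most $M^\alpha+\varepsilon_N\le2n^\alpha$. ∎

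**Experts for set bets.** Here $\kappa=1-\alpha$. A set bet with $q>n$ earns at most $nq^{\alpha-1}\le n^\alpha$, so it needs no expert.

For each $q\in[n]$, take one expert for each $(\tau_1,\dots,\tau_q)\in[n]^q$. In round $t$ it places the set bet with parameter $q$ on the current keys of those rounds $\tau_i$ that precede $t$.

Given a fixed bet $(q,Q)$, choose the $\tau_i$ to include the first round in which each key of $Q$ is current, whenever there is one. That expert misses at most $q$ of the wins of $(q,Q)$. By (F2), the exponential-weights mixture of these $n^q$ experts falls short of $(q,Q)$ by at most
$$q^{\alpha-1}\big(q+\sqrt{nq\ln n}\big)\le n^\alpha\big(1+\sqrt{\ln n}\big),$$
where we used $\alpha\ge1/2$ and $q\le n$.

**Combining the experts.** The learner runs exponential weights over these $n$ mixtures and the $n^3$ script experts, and samples its bet from the resulting distribution. Given the tickets, all expert payoffs are fixed. Applying (F2) and then averaging over the tickets gives
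$$\mathbb E[R(n)]\le\sqrt{\tfrac n2\ln(2n^3)}+n^\alpha\max\{2,\,1+\sqrt{\ln n}\}\le4n^\alpha\sqrt{\ln(2n)}.$$
This proves part 1 of Theorem 3.1. ∎

### A.4 A finite game without side information

Fix $T$, and take $\rho=1/20$ and $K=120T^3$. Restrict keys and tickets to multiples of $1/K$. Restrict scripts to length $T$, lists to size at most $T^2$, and set bets to $q\le4T$.

Since $\rho K/T$ is an integer, a ticket still wins with probability exactly $\rho/T$ when either the ticket or the key is uniform and independent of the other. For $n\le T$, the learner of Section A.3 obeys all the restrictions, so its guarantee is unchanged.

In Section A.2, the list or the bet now succeeds with probability at most $(T^2+4T)/K$ per round. This adds at most $1/24$ to the failure probability, so the lower bound holds with probability at least $9/10$.

There are now finitely many possible observations. Assign to each a distinct number in $[0,1]$ within $1/T$ of the loss it contains. Make that number both the loss and the only feedback. The learner has the same information as before, and its regret over at most $T$ rounds changes by at most $2$.

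## Appendix B: Proofs from Section 4

### B.1 Proof of Lemma 4.1

If $L\ge m$, the claim holds because the left side is at most $2B$. Otherwise, let $\zeta=\inf\{x:\sum_j\mathbb P[Z_j\le x]\ge L\}$, which lies in $[0,B]$. Then
$$\sum_j\mathbb P[Z_j<\zeta]\le L\le\sum_j\mathbb P[Z_j\le\zeta].$$
By independence, $\min_jZ_j\le\zeta$ with probability at least $1-e^{-L}$.

Let $W_j=(Z_j-\zeta)_+/B\in[0,1]$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{W_j}\le e^{2\mathbb EW_j}$. By Markov's inequality, $\sum_jW_j\le2\sum_j\mathbb EW_j+L$ with probability at least $1-e^{-L}$. Moreover,
$$\mathbb E(Z_j-\zeta)_+=\mathbb EZ_j-\zeta+\mathbb E(\zeta-Z_j)_+\le\mu-\zeta+B\,\mathbb P[Z_j<\zeta].$$
On this second event, therefore,
$$\frac1m\sum_jZ_j\le\zeta+\frac Bm\sum_jW_j\le\zeta+2(\mu-\zeta)+\frac{3BL}m.$$
Adding $\min_jZ_j\le\zeta$ proves the lemma. ∎

### B.2 Definitions and concentration

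Fix the outcome sequence, and fix $\pi\in\Pi$ whose total mean loss is within $1$ of the infimum. Let $\bar\ell_b(a)$ be the average of $\ell(a,z_t)$ over block $b$. Define
$$\ell^*_b=\inf_{a\in\mathcal A}\bar\ell_b(a),\qquad e_b(a)=\bar\ell_b(a)-\ell_b^*\in[0,1],$$
$$\Lambda_b=\sum_{i\le b}\ell^*_i,\qquad G=\sum_{b=1}^ne_b(\pi).$$
All of these are deterministic.

For the analysis, let each eliminated copy $j$ continue on the outcomes $z_{t(b,j)}$, with simulated observations. Then $a^j_b$, $y^j_b$ and $C_j(b)$ are defined for all $j$ and $b$. Likewise, simulate the option that Exp3.P does not choose in each block.

Let $f_b$ and $g_b$ be the average losses on the free rounds under the fresh copy and under the leader's action, respectively. Let $h_b\in\{f_b,g_b\}$ be the one incurred. Let $x_b$ be the average loss incurred on the other $m$ rounds. Let $\tilde a^j_b$ be the action actually played in round $t(b,j)$. Put
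$$Y_j(b)=\sum_{i\le b}e_i(a^j_i),\qquad Y_j=Y_j(n),\qquad Y_0=\sum_{b=1}^ne_b(a^{J_b}_b),\qquad U_j=\sum_{b=1}^ne_b(\tilde a^j_b).$$
A bar over $Y$, $U$ or $Z$ denotes the average over $j\in[m]$. Let $\mathcal T$ be the collection of all the rounds $t(b,j)$. Finally, set
$$r=\frac{\bar R(7m)}{7m},\qquad\mu=G+\bar R(n)+2u.$$

**Lemma B.1.** *With probability at least $1-(3m+4)e^{-2L}-2e^{-L}$, all of the following hold.*

- (a) $|C_j(b)-\Lambda_b-Y_j(b)|\le u$ for all $j$ and $b$.
- (b) $Y_0\le Y_j+5u$ for every $j\in S_{n+1}$.
- (c) $\mathbb E[Y_j\mid\mathcal T]\le\mu$ for all $j\in[m]$.
- (d) $R(T)/(8m)\le\frac18\bar U+\frac78Y_0-G+9u$.
- (e) If $\Pi=\mathcal A$, then $R(T)/(8m)\le\frac18\bar U+\frac78nr-G+9u$.

*Proof.* The rounds $t(b,\cdot)$ are independent of the earlier blocks, of the actions $a^j_b$ and of $J_b$. Each $t(b,j)$ is uniform on the block, and the free rounds form a uniform subset of size $7m$. Conditioning on the earlier blocks, these actions and $J_b$, the means of $y^j_b$, $g_b$ and $x_b$ are therefore
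$$\bar\ell_b(a^j_b),\qquad\bar\ell_b(a_b^{J_b}),\qquad\frac1m\sum_j\bar\ell_b(\tilde a^j_b).\tag{2}$$

(a) Apply (F1) to $\pm(y^j_b-\bar\ell_b(a^j_b))$ for each $j$. The failure probability is at most $2me^{-2L}$.

(b) Let $\Phi_b=\sum_{j\in S_{b+1}}e^{-\eta C_j(b)}$, so that $\Phi_0=m$. Elimination only removes terms, so Hoeffding's lemma gives
$$\Phi_b\le\Phi_{b-1}\exp\Big(-\eta\sum_ip_{b,i}y^i_b+\frac{\eta^2}8\Big).$$
For $j\in S_{n+1}$ we have $\Phi_n\ge e^{-\eta C_j(n)}$. Since $\ln m\le L$,
$$\sum_b\sum_ip_{b,i}y^i_b\le C_j(n)+\frac{\ln m}\eta+\frac{\eta n}8\le C_j(n)+\frac98u.$$
The variables $\bar\ell_b(a_b^{J_b})-\sum_ip_{b,i}y_b^i$ are martingale differences in $[-1,1]$. Their sum is at most $2u$, except with probability $e^{-2L}$. Combining these bounds with (a) gives (b).

(c) Write $Y_j-G=X_j+D_j$, where $X_j=\sum_b\big(y^j_b-\ell(\pi,z_{t(b,j)})\big)$. Given $\mathcal T$, copy $j$ faces a fixed sequence, so (1) gives $\mathbb E[X_j\mid\mathcal T]\le\bar R(n)$.

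The term $D_j$ is a sum of $n$ martingale differences, each lying in an interval of length $2$. By Jensen's inequality and (F1),
$$\mathbb E\,e^{x\mathbb E[D_j\mid\mathcal T]}\le\mathbb E\,e^{xD_j}\le e^{x^2n/2}.$$
Hence $\mathbb E[D_j\mid\mathcal T]\le2u$ for all $j$, except with probability $me^{-2L}$.

(d) By (2) and (F1), except with probability $2e^{-2L}$,
$$\sum_b(x_b-\ell^*_b)\le\bar U+u,\qquad\sum_b(g_b-\ell_b^*)\le Y_0+u.$$
The pairs $(f_b,g_b)$ do not depend on the choices of Exp3.P. By (F3), except with probability $2e^{-L}$,
$$\sum_bh_b\le\min\Big\{\sum_bf_b,\sum_bg_b\Big\}+8u.$$
Fewer than $8m$ rounds lie outside the blocks, and $\pi$ is within $1$ of optimal. Thus
$$\frac{R(T)}{8m}\le\frac18\sum_b(x_b-\ell_b^*)+\frac78\sum_b(h_b-\ell_b^*)-G+1.$$
Substituting the previous bounds and using $u\ge1$ gives (d).

(e) Given the free rounds, the fresh copy faces a fixed sequence. Apply (1) against any fixed $a\in\mathcal A$, and then average over the free rounds. The conditional mean of $f_b$ is at most $\bar\ell_b(a)+r$ for every $a$, and hence at most $\ell^*_b+r$. By (F1), $\sum_b(f_b-\ell_b^*)\le nr+u$, except with probability $e^{-2L}$. Now conclude as in (d). ∎

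### B.3 Proof of Theorem 4.2

Given $\mathcal T$, the variables $Y_1,\dots,Y_m$ are independent, because each copy uses only its own randomness and its own observations. On the $\mathcal T$-measurable event (c), we may therefore apply Lemma 4.1 to them or to their truncations.

We distinguish two cases according to the deterministic quantity $G$, and we use Lemma 4.1 once in each. The total failure probability is at most $(3m+8)e^{-L}\le Te^{-L}=\delta$. Step 5 of the algorithm always keeps at least $m/2$ copies, and $u\ge1$ implies $\theta\ge1$.

**Case 1: $G>\Gamma$.** Lemma 4.1 with $B=n$ gives $\bar Y\le2\mu+3nL/m$.

At least $m/2$ copies survive and all $Y_j$ are nonnegative, so some survivor has $Y_j\le2\bar Y$. By (b), $Y_0\le2\bar Y+5u$.

A survivor has $U_j=Y_j$, and an eliminated copy has $U_j\le Y_j+Y_0$. Hence $\bar U\le\bar Y+Y_0/2\le2\bar Y+3u$. By (e) and the choice $\Gamma=2nr+2nL/m$,
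$$\frac{R(T)}{8m}\le\frac\mu2+\frac{nL}m+nr-G+10u=\frac{\Gamma-G}2+\frac{\bar R(n)}2+11u\le\bar R(n)+11u.\tag{3}$$

**Case 2: $G\le\Gamma$.** Put $Z_j=\min\{Y_j,3\theta\}$ and $Z_*=\min_jZ_j$. Lemma 4.1 gives
$$\bar Z+Z_*\le2\mu+\frac{9\theta L}m.\tag{4}$$
Let $\theta'=\theta-2u$. Since $m\ge36L$,
$$2(\bar Z+Z_*)\le4\Gamma+4\bar R(n)+8u+\frac\theta2=\theta'.\tag{5}$$

Call copy $j$ *good* if $Y_j\le\theta'$, or equivalently $Z_j\le\theta'$. By (5), at least $m/2$ copies are good.

*Good copies survive.* By (a), $\mathrm{med}_b\ge\Lambda_b-u$. Since $Y_j(b)$ is nondecreasing in $b$, a good copy has
$$C_j(b)\le\Lambda_b+\theta-u\le\mathrm{med}_b+\theta$$
for all $b$. In particular, the copy attaining $Z_*$ survives, and (b) gives
$$Y_0\le Z_*+5u.\tag{6}$$

*Bad copies are stopped in time.* The good copies stay active, so $\mathrm{med}_b\le\Lambda_b+\theta-u$. By (a), every $j\in S_{b+1}$ then has $Y_j(b)\le2\theta$. One further block adds at most $1$. The part of $U_j$ accumulated while $j$ is active is therefore at most $\min\{Y_j,2\theta+1\}\le Z_j$.

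*The cost of each copy's rounds.* A survivor has $U_j\le Z_j$. An eliminated copy is not good, so (5) gives $Z_j>\theta'\ge2Z_*$. For such a copy, (6) gives
$$U_j\le Z_j+Y_0\le Z_j+Z_*+5u\le2Z_j-Z_*+5u.$$
The final bound also holds for survivors, since $Z_j\ge Z_*$. Thus $\bar U\le2\bar Z-Z_*+5u$. Together with (6) and $Z_*\le\bar Z$, this yields
$$\frac18\bar U+\frac78Y_0\le\frac14\bar Z+\frac34Z_*+5u\le\frac{\bar Z+Z_*}2+5u.$$
By (d), (4), the definition of $\theta$ and $m\ge36L$,
$$\frac{R(T)}{8m}\le\bar R(n)+16u+\frac{9\theta L}{2m}\le2\bar R(n)+19u+\frac{36\,\Gamma L}m.\tag{7}$$

**Combining the cases.** The right side of (7) is at least that of (3). Multiply by $8m$ and use $n\le T/(8m)$ to get
$$R(T)\le16m\bar R(n)+54\sqrt{mTL}+288\,\Gamma L.\tag{8}$$
Substituting the value of $\Gamma$ proves the first claim.

For the second claim, let $m_0=T^{(1-\alpha)/(3-2\alpha)}$ and $m=2\lceil18Lm_0\rceil$. Then
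$$m_0(T/m_0)^\alpha=Tm_0^{\alpha-2}=T^{\phi(\alpha)}.$$
Since $\alpha\ge1/2$, we also have $m_0\le\sqrt{m_0T}\le T^{\phi(\alpha)}$.

If $m\le T/8$, the three terms of the theorem are
$$O\big(cL^{1-\alpha}T^{\phi(\alpha)}\big),\qquad O\big(cT^{\phi(\alpha)}\big),\qquad O\big(LT^{\phi(\alpha)}\big).$$
If $m>T/8$, then $T=O(Lm_0)$, and the trivial bound $R(T)\le T$ suffices. ∎

## Appendix C: Proof of Theorem 5.1

**Upper bound.** Run Algorithm 1 with $\Gamma=n$. Since $G\le n$, Case 2 of Appendix B.3 always applies. That case uses neither part (e) of Lemma B.1 nor the particular value of $\Gamma$, so it holds for every $\Pi\subseteq\mathcal A$. By (8), with probability at least $1-\delta$,
$$R(T)\le16m\bar R(n)+54\sqrt{mTL}+\frac{36\,TL}m.$$

Take $m_0=T^{(1-\alpha)/(2-\alpha)}$ and $m=2\lceil18Lm_0\rceil$. Then $m_0(T/m_0)^\alpha=T/m_0=T^{1/(2-\alpha)}$, and each term is $O\big(cLT^{1/(2-\alpha)}\big)$. The case $m>T/8$ is trivial, as before.

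**Lower bound.** Use the game of Appendix A.1 with $\kappa=0$, and let $\Pi$ consist of the actions that place a script bet. Then $1-\lambda=1/(2-\alpha)$.

Appendix A.2 gives the high-probability lower bound. Lemma A.1 holds for $\kappa=0$, and the set bets are no longer comparators. Exponential weights over the $n^3$ script experts therefore gives
$$\mathbb E[R(n)]\le2n^\alpha+\sqrt{\tfrac32n\ln n}\le4n^\alpha\sqrt{\ln(2n)}.$$
∎
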